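# How much mixing does the martingale difference divergence test need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how fast a time series must mix for the wild bootstrap to calibrate the kernel-weighted martingale difference divergence statistic of Rolla (2023). Let the bandwidth be of order $n^\lambda$, $0<\lambda<1$. We show that the bootstrap is consistent for all stationary martingale difference sequences with moments of every order and strong mixing coefficients $O(j^{-a})$ if and only if $a>\lambda/(2-\lambda)$. The admissible processes include long-memory volatility models for which the statistic is not asymptotically normal. For $\lambda<2/3$ the same threshold governs the level of the test: at or below it, a true null can be rejected with probability tending to one along a subsequence. Finally, this failure occurs for some absolutely regular process whenever the bandwidth diverges and is $o(n)$. Ergodicity, which suffices for tests with fixed lag weights, is therefore not enough.

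*Keywords*: Martingale difference hypothesis, Wild bootstrap, Strong mixing, Long memory.

## 1 Introduction

The martingale difference hypothesis (MDH) states that the past of a stationary series $\{X_t\}$ does not help to predict its mean:
$$E(X_t\mid X_{t-1},X_{t-2},\dots)=E(X_t)\quad\text{a.s.}\tag{1}$$
It places no restriction on the persistence of volatility. A test of (1) should therefore keep its level under as much persistence as possible.

Rolla (2023) tests (1) with a statistic $M_n$ that sums the martingale difference divergence of Shao and Zhang (2014) over a diverging number of lags. In comparing $M_n$ with its competitors, that paper observes that their theory needs no mixing condition, whereas its own does. We ask whether this difference comes from the method of proof or from the test, and how much mixing the test needs.

### Tests with fixed lag weights

Escanciano and Velasco (2006) weight the lags by a fixed summable sequence, and Wang, Zhu and Shao (2022) study related statistics based on the martingale difference divergence matrix. With fixed weights, stationarity and ergodicity are the only dependence conditions required. This remains so in the recent sample-splitting test of Tao, Jiang and Shao (2026).

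### Tests with a diverging bandwidth

Hong (1999) introduced the generalized spectral statistics on which $M_n$ is modelled. His null theory, like that of Rolla, concerns independent data. Hong and Lee (2005) allow conditional heteroskedasticity and obtain a normal limit under short-memory conditions; they need fewer moments than we do and allow estimated residuals. Shao (2011) obtains a normal limit for the analogous white noise test, again under short memory.

Approximations that do not require a normal limit are given by Pouzo (2015) for quadratic forms of independent vectors, by Chang, Jiang and Shao (2023) for an MDH test with diverging lags under stretched-exponential mixing, and by Liu, Yang and Zhou (2025) for portmanteau statistics under short-range dependence. To our knowledge, neither bootstrap validity under non-summable mixing nor the necessity of a mixing rate has been established for statistics of this type.

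We prove both, with matching exponents. Section 2 defines the test, Section 3 states the results, and Section 4 describes the processes that illustrate them. Proofs are in the Technical Appendix.

## 2 The Statistic and its Wild Bootstrap

For a lag $j$, let $A^{(j)}$ and $B^{(j)}$ be the double-centred versions of the matrices $|X_{s-j}-X_{t-j}|$ and $\frac12(X_s-X_t)^2$, $j<s,t\le n$. For a kernel $k$ and an integer bandwidth $p$, put
$$M_n=\sum_{j=1}^{n-1}\frac{k^2(j/p)}{n-j}\sum_{s,t>j}A^{(j)}_{st}B^{(j)}_{st},\qquad M_n^*=\sum_{j=1}^{n-1}\frac{k^2(j/p)}{n-j}\sum_{s,t>j}W_sW_tA^{(j)}_{st}B^{(j)}_{st}.$$
The $W_t$ are independent standard normal variables, independent of the data. This is the independent wild bootstrap recommended by Rolla. We use one multiplier sequence for all lags and attach $W_t$ to the later observation of each pair.

Write $P^*$ and $E^*$ for probability and expectation given the data. The p-value is $P^*(M_n^*\ge M_n)$. The bootstrap is *consistent* if
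$$\sup_x|P^*(M_n^*\le x)-P(M_n\le x)|\to0\quad\text{in probability.}$$

### A Hilbert space representation

We use the standard embedding $\psi(x)=\sqrt2\{1(x\le\cdot)-P(X_0\le\cdot)\}\in L^2(\mathbb R)$. It satisfies
$$\|\psi(x)-\psi(y)\|^2=2|x-y|,\qquad E\psi(X_0)=0,\qquad\|\psi(x)\|^2\le2E|x-X_0|.$$
Let $\psi_u=\psi(X_u)$ for $u\ge1$ and $\psi_u=0$ otherwise. Let $\bar X_j$ and $\bar\psi_j$ be the averages of $X_t$ and $\psi_{t-j}$ over $j<t\le n$. Our kernels vanish outside $[-1,1]$. Set $w_j=k^2(j/p)\,n/(n-j)$ for $1\le j\le p$ and $w_j=0$ otherwise, and define
$$Z_t=(\sqrt{w_j}\,\psi_{t-j})_{j\le p},\qquad Y_t=(X_t-EX_t)Z_t,$$
$$\hat Y_t=\big(\sqrt{w_j}\,(X_t-\bar X_j)(\psi_{t-j}-\bar\psi_j)1(t>j)\big)_{j\le p}.$$
Double centring gives
$$nM_n=\Big\|\sum_{t=1}^n\hat Y_t\Big\|^2,\qquad nM_n^*=\Big\|\sum_{t=1}^nW_t\hat Y_t\Big\|^2.\tag{2}$$
Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $n^{-1}\sum_tE(Y_t\otimes Y_t)$. Let $F_n$ be the distribution function of $\sum_i\nu_iN_i^2$, where the $N_i$ are independent standard normal variables.

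## 3 Calibration under the Martingale Difference Hypothesis

Let $\alpha(j)\le\beta(j)$ denote the strong mixing and absolute regularity coefficients of $\{X_t\}$. We use the following assumptions.

1. $\{X_t\}$ is strictly stationary and non-degenerate, satisfies (1), and has finite moments of every order.
2. $\alpha(j)=O(j^{-a})$ for some $a>0$.
3. The kernel satisfies $|k|\le1$ and $k(0)=1$, is continuous at zero, and vanishes outside $[-1,1]$.
4. $p\sim cn^\lambda$ with $c>0$ and $0<\lambda<1$.

Assumption 3 covers the Bartlett and Parzen kernels.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $a>\lambda/(2-\lambda)$. Then*
$$\sup_x|P(M_n\le x)-F_n(x)|\to0,\qquad\sup_x|P^*(M_n^*\le x)-F_n(x)|\overset{P}{\to}0.$$
*In particular, the bootstrap is consistent and its p-value is asymptotically uniform.*

The converse holds for general bandwidths and mixing rates.

**Theorem 2.** *Suppose Assumption 3 holds, $p\to\infty$ and $p/n\to0$. Let $\bar\beta(j)$ be positive and non-increasing. Suppose there are integers $m_n$ with*
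$$n/\sqrt p\le m_n=o(n),\qquad\limsup_n\,n\bar\beta(m_n)/m_n>0.$$

*(i) There is a process satisfying Assumption 1, with $E\exp(X_t^2)<\infty$ and $\beta(j)\le\bar\beta(j)$ for all $j$, for which the bootstrap is not consistent.*

*(ii) If also $m_n/p\to\infty$, there is such a process for which the p-value tends to zero in probability along a subsequence.*

**Corollary 3.** *Suppose Assumption 3 holds.*

*(a) Under Assumption 4, the bootstrap is consistent for every process satisfying Assumptions 1 and 2 if and only if $a>\lambda/(2-\lambda)$.*

*(b) If moreover $\lambda<2/3$, the test has asymptotically correct level for every such process if and only if $a>\lambda/(2-\lambda)$. Otherwise, for one of these processes, its rejection probability has upper limit one at every nominal level. For $\lambda\ge2/3$, this failure occurs whenever $a<(1-\lambda)/\lambda$.*

*(c) For every bandwidth with $p\to\infty$ and $p/n\to0$, the same failure occurs for some absolutely regular process satisfying Assumption 1.*

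Rolla's simulations use $\lambda=1/5$, $2/5$ and $3/5$. The corresponding thresholds are $a=1/9$, $1/4$ and $3/7$. The rate $\alpha(j)=O(1/j)$ suffices for every $\lambda<1$, and no smaller exponent does.

The threshold has a simple interpretation. A mixing rate $j^{-a}$ permits a sample of size $n$ to contain a volatility spell of length $m\approx n^{1/(1+a)}$. Such a spell can move each of the $p$ terms of $M_n$ by $m/n$ in the same direction. The total, $pm/n$, reaches the ordinary fluctuation $\sqrt p$ when $a=\lambda/(2-\lambda)$.

## 4 Examples

In this section $\varepsilon_t$ are independent symmetric signs and
$$X_t=\varepsilon_t\Big(1+\sum_i\delta_iz_t^{(i)}\Big),\qquad\delta_i>0,$$
where $z_t^{(1)}\ge z_t^{(2)}\ge\dots$ are predictable indicators. For such processes
$$|X_s-X_t|=|X_s|+|X_t|-(1+\varepsilon_s\varepsilon_t)\Big(1+\sum_i\delta_iz_s^{(i)}z_t^{(i)}\Big).\tag{3}$$
Hence $\psi(X_t)$ may be replaced by the centred scalar features $\varepsilon_t$, $\sqrt{\delta_i}\,z_t^{(i)}$ and $\sqrt{\delta_i}\,\varepsilon_tz_t^{(i)}$.

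### A valid bootstrap without a normal limit

Let $\lambda/(2-\lambda)<a<1/2$. Take independent variables $\Lambda_u$, independent of the signs, with $P(\Lambda_u\ge j)=q_j=j^{-1-a}/2$ for $j\ge1$. Let $z_t$ indicate that $t$ lies in some interval $(u,u+\Lambda_u]$, and put $X_t=\varepsilon_t(1+z_t)$.

Resampling the $\Lambda_u$ with $u\le0$ shows that $\beta(j)=O(j^{-a})$, so Theorem 1 applies. Also,
$$\operatorname{Cov}(z_0,z_h)\asymp1-\prod_{j>h}(1-q_j)\asymp h^{-a},$$
while the features $\varepsilon_t$ and $\varepsilon_tz_t$ are uncorrelated across time and with $z$. Since $1\le X_t^2\le4$, both $\nu_1$ and $(\sum_i\nu_i^2)^{1/2}$ are of exact order $p^{1-a}$. Every limit of the standardized $M_n$ therefore has a chi-square component.

### Volatility spells that end after a gain

The processes of Theorem 2 are built in stages. Superposing rare events on widely separated time scales is a familiar device in mixing counterexamples (Herrndorf, 1983). The stopping rule is the classical one of sampling to a foregone conclusion (Anscombe, 1954).

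Start with $X_t^{(0)}=\varepsilon_t$, $z_t^{(0)}=1$ and $v_0=1$. Stage $i$ has positive parameters $\delta_i,K_i,\pi_i$ and integer parameters $D_i,\ell_i\ge1$. Put
$$v_i=v_{i-1}+\delta_i,\qquad y_t=z_t^{(i-1)},\qquad\tilde X_t=X_t^{(i-1)}+\delta_iy_t\varepsilon_t.$$
At each time $u$, an independent coin starts a *spell* $(u,u+\Lambda_u]$ with probability $\pi_i$. Its length $\Lambda_u$ is the least integer $\Lambda\in[\ell_i,D_i\ell_i]$ such that
$$\sum_{t=u+1}^{u+\Lambda}\tilde X_t\ge K_iv_i\sqrt\Lambda.$$
If there is none, the spell *fails* and $\Lambda_u=D_i\ell_i$. Let $\chi_t$ indicate that $t$ lies in a spell, and set
$$z_t^{(i)}=\chi_ty_t,\qquad X_t^{(i)}=X_t^{(i-1)}+\delta_iz_t^{(i)}\varepsilon_t,\qquad X_t=\lim_iX_t^{(i)}.$$
Thus volatility rises and stays high until the cumulative return is large. The series is stationary, and it satisfies (1) because $\chi_t$ is predictable.

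## Conclusions

The need for mixing is a property of the test. Every diverging bandwidth $p=o(n)$ loses the validity under ergodicity that fixed lag weights enjoy. The exact requirement for bootstrap consistency, $a>\lambda/(2-\lambda)$, is nevertheless weaker than summability.

Consistency is sufficient for a correct level, but in general it is not necessary (Cavaliere and Georgiev, 2020). We have not determined whether the level is correct when $\lambda\ge2/3$ and $(1-\lambda)/\lambda\le a\le\lambda/(2-\lambda)$. We also do not treat dependent multipliers, kernels with unbounded support, or series with only finitely many moments.

## Technical Appendix

The hypotheses of Theorem 1 are in force until the end of its proof. We may assume that $EX_t=0$, that $a<1$, and that $4p\le n$, so that $w_j\le2$. Put
$$L=\lceil n^{1/(1+a)}\rceil,\qquad\eta=\sqrt p\,L/n.$$
Then
$$L\ge\sqrt n,\qquad nL^{-a}\asymp L,\qquad nL^{1-a}\asymp L^2,\qquad pL=\eta\,n\sqrt p.$$
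The condition $a>\lambda/(2-\lambda)$ says exactly that $\eta$ tends to zero at a polynomial rate.

Let $\mathcal F_t=\sigma(X_s:s\le t)$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm, which is monotone on positive operators. For an interval $I\subset[1,n]$, let
$$S_I=\sum_{t\in I}Y_t,\qquad V_I=\sum_{t\in I}Y_t\otimes Y_t.$$
We omit $I$ when $I=[1,n]$, and hats denote the same sums of $\hat Y_t$. Let $\tau=\|E(Y_t\otimes Y_t)\|$ for $t>p$. For $t\le p$ this operator is replaced by a compression of itself. Hence $\|EV_I\|\le|I|\tau$ and $\|EV\|\sim n\tau$.

We write $x\lesssim y$ if $x\le C_\kappa n^\kappa y$ for every $\kappa>0$, uniformly in all indices. A random vector $U$ is *of order* $A$ if $\|U\|_q=(E\|U\|^q)^{1/q}\lesssim A$ for every $q$. We recall three standard facts.

**(F1)** If $U,U'$ are Hilbert-valued and their $\sigma$-fields have strong mixing coefficient $\alpha$, then for $q>2$
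$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le C\alpha^{1-2/q}\|U\|_q\|U'\|_q$$
(Dehling and Philipp, 1982; Merlevède, Peligrad and Utev, 1997). Suppose $U$ is $\mathcal F_t$-measurable of order $A$, and $U'$ is a function of $(X_s)_{s\ge t+d}$ of order $A'$, with $1\le d\le n$. Taking $q$ large, the left side is $\lesssim AA'd^{-a}$. By duality,
$$E\{\|U\|\,\|E(U'\mid\mathcal F_t)-EU'\|\}\lesssim AA'd^{-a}.$$

**(F2)** For Hilbert-valued martingale differences $D_t$ and $q\ge1$, the Burkholder–Davis–Gundy inequality gives $\|\sum D_t\|_q\le C_q\|(\sum\|D_t\|^2)^{1/2}\|_q$. Thus $S_I$ is of order $\sqrt{p|I|}$. Also, $V_I$ is of order $p|I|$ by the triangle inequality.

**(F3)** A variable of order $A$ exceeds $n^\kappa A$ with probability smaller than any power of $n$. Hence the maximum of polynomially many such variables is of order $A$. Inside the expectations below, such a factor may be replaced by $A$ at a cost absorbed by $\lesssim$.

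### Proofs

The first lemma is a blocking estimate with the Marcinkiewicz–Zygmund rate of Rio (1995).

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$ be adapted Hilbert-valued variables of order $A$, with $E\|E(\zeta_u\mid\mathcal F_{u-d})\|\lesssim Ad^{-a}$ for $1\le d\le L$. Then*
$$E\max_{t\le n}\Big\|\sum_{u\le t}\zeta_u\Big\|\lesssim AL.$$

*Proof.* By (F3), $|E\langle\zeta_u,\zeta_{u-d}\rangle|\lesssim A^2d^{-a}$ for $1\le d\le L$. The sum $\Xi_b$ over the $b$th block of length $L$ therefore has $E\|\Xi_b\|^2\lesssim A^2L^{2-a}$.

Let $\Xi_b'=E(\Xi_b\mid\mathcal F_{(b-2)L})$. Then $\sum_bE\|\Xi_b'\|\lesssim nAL^{-a}\lesssim AL$. The variables $\Xi_b-\Xi_b'$ are martingale differences along even $b$ and along odd $b$. By Doob's inequality, their maximal partial sum has expectation $\lesssim A(nL^{1-a})^{1/2}\lesssim AL$. An incomplete block contributes at most $L\max_u\|\zeta_u\|$. ∎

**Lemma 5.** *(a) $E\max_{j\le p}(|\bar X_j|+\|\bar\psi_j\|)\lesssim L/n$.*

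*(b) $E|\operatorname{tr}V-\operatorname{tr}EV|\lesssim pL$.*

*(c) For $1\le t\le n$ and $0\le h\le4p$, let $G_{t,h}=\sum_uc_{t,h,u}\langle\psi_u,\psi_{u-h}\rangle$, where the constants $c_{t,h,u}$ are bounded by 2 and vanish unless $1\le t-u\le p$. Then*
$$E\Big(\sum_{t,h}G_{t,h}^2\Big)^{1/2}\lesssim pL.$$

*Proof.* Part (a) follows from (F1) and Lemma 4, applied to $X_u$ and to $\psi_u$.

For the other parts, let $\phi_u,\phi_u'$ be functions of $X_u$ of order 1 with $E\phi_u=0$. For $H\subset\{0,\dots,4p\}$, let $g_u=(\langle\phi_u,\phi'_{u-h}\rangle)_{h\in H}$. We claim that
$$E\|E(g_u\mid\mathcal F_{u-d})-Eg_u\|\lesssim|H|^{1/2}d^{-a},\qquad1\le d\le n.\tag{4}$$
Put $d'=\lceil d/2\rceil$. The coordinates with $h<d'$ involve only observations at distance at least $d/2$ from $\mathcal F_{u-d}$, so (F1) applies to them. For $h\ge d'$, the conditional mean of the coordinate given $\mathcal F_{u-d'}$ is $\langle E(\phi_u\mid\mathcal F_{u-d'}),\phi'_{u-h}\rangle$. By (F1), the vector of these has expected norm $\lesssim|H|^{1/2}d^{-a}$. This also bounds its mean and its conditional mean given $\mathcal F_{u-d}$, which proves (4).

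For (b), fix $j$ and write
$$X_t^2\|\psi_{t-j}\|^2=(X_t^2-EX_0^2)\|\psi_{t-j}\|^2+EX_0^2\,\|\psi_{t-j}\|^2.$$
After centring, Lemma 4 applies to both terms with $A=1$, by (4) and (F1) respectively. Sum over $j$.

For (c), take $\phi=\phi'=\psi$ and $\zeta_u=(c_{t,h,u}\{g_u(h)-Eg_u(h)\})_{t,h}$. This is the image of $g_u-Eg_u$ under a linear map of norm at most $2\sqrt p$. By (4), Lemma 4 applies with $A=p$, and $\sum_u\zeta_u=G-EG$. Finally, $|EG_{t,h}|\lesssim p(1+h)^{-a}$ and $pL^{-2a}\asymp\eta^2$. Therefore
$$\sum_{t,h}(EG_{t,h})^2\lesssim np^2(L^{1-a}+pL^{-2a})\lesssim p^2L^2.\qquad∎$$

**Lemma 6.** *We have $\tau^2\ge c'p$ for some $c'>0$ and all large $n$. Moreover, $\|V_I-EV_I\|=o_P(n\tau)$ for any sequence of intervals $I$. The trace norm of $\hat V-V$ and the difference $\|\hat S\|^2-\|S\|^2$ are also $o_P(n\tau)$.*

*Proof.* By mixing, $E\{X_0^2\,\psi(X_{-j})\otimes\psi(X_{-j})\}$ converges to a non-zero operator as $j\to\infty$. Keeping only the diagonal blocks of $E(Y_t\otimes Y_t)$ and using Assumption 3 gives $\tau^2\ge c'p$. In particular, any quantity $\lesssim pL$ is $o(n\tau)$.

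Cut $I$ into blocks of length $m=\max(L,2p)$, with sums $V_b$. Since $Y_t$ depends only on $X_{t-p},\dots,X_t$, a gap of at least $m/2$ separates $V_b$ from the end of block $b-2$. By (F1), the conditional means of the $V_b-EV_b$ given the past at that point have total expected norm $\lesssim npm^{-a}\lesssim pL$. Applying (F2) with $q=1$ along even and odd blocks yields
$$E\|V_I-EV_I\|\lesssim E\Big(\sum_b\|V_b\|^2\Big)^{1/2}+\sqrt{nm}\,\tau+pL.$$
Now $\sum_b\|V_b\|^2\le\sum_{|t-s|<m}\langle Y_s,Y_t\rangle^2$. For $0\le t-s\le2p$ we have $\langle Y_s,Y_t\rangle=X_sX_tG_{t,t-s}$ with $c_{t,h,u}=w_{t-u}$, so Lemma 5(c) and (F3) apply. Pairs with $2p<t-s<m$ occur only if $m=L$. For these, (F1) gives
$$E\langle Y_s,Y_t\rangle^2=E\langle Y_s\otimes Y_s,Y_t\otimes Y_t\rangle\lesssim\tau^2+p^2(t-s)^{-a},$$
and their sum is $\lesssim nL\tau^2+p^2L^2$. Hence $E\|V_I-EV_I\|\lesssim\sqrt{nm}\,\tau+pL$. This is $o(n\tau)$ because $m/n$ is polynomially small.

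By Lemma 5(a), $\rho=\max_j(|\bar X_j|+\|\bar\psi_j\|)=o_P(p^{-1/2})$. Thus $\sum_t\|\hat Y_t-Y_t\|^2=O_P(np\rho^2)=o_P(n)$. Also,
$$\|\hat S-S\|^2=\sum_jw_j\{(n-j)\bar X_j\}^2\|\bar\psi_j\|^2=\rho^2O_P(np)=o_P(n).$$
Both $\sum_t\|Y_t\|^2$ and $\|S\|^2$ are $O_P(np)$. The last two assertions follow by the Cauchy–Schwarz inequality. ∎

Write $\|S\|^2=\operatorname{tr}V+2Q$, where $Q=\sum_{s<t}\langle Y_s,Y_t\rangle$. Cut $[1,n]$ into consecutive blocks $I_1,I_2,\dots$ of length $h$, the last possibly shorter. Let $Q_h$ be the part of $Q$ in which $s$ and $t$ lie in the same block or in adjacent blocks.

**Lemma 7.** $E|Q_{2p}|\lesssim pL$.

*Proof.* We have $Q_{2p}=\sum_tX_tT_t$, where
$$T_t=\sum_{s\in\mathcal N_t}\sum_uw_{t-u}X_s\langle\psi_u,\psi_{u-t+s}\rangle$$
is predictable and $\mathcal N_t\subset(t-4p,t)$ is deterministic. By (F2) and (F3), it suffices to show that $T=(T_t)_{t\le n}$ satisfies $E\|T\|\lesssim pL$. We split the sum according to the sign of $s-u$.

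The terms with $s>u$ give $\sum_sX_s(G_{t,t-s})_t$, where $c_{t,h,u}=w_{t-u}1(u<t-h\in\mathcal N_t)$. Each $G_{t,t-s}$ is $\mathcal F_{s-1}$-measurable, so this is a vector-valued martingale in $s$. The bound follows from (F2), (F3) and Lemma 5(c).

The terms with $s=u$ give a vector of order $p\sqrt n\le pL$.

The terms with $s<u$ fall into $O(\log n)$ groups $f\le u-s<2f$, where $f\le4p$ is a power of two. One group gives $\sum_u\zeta_u$, with
$$\zeta_u=(w_{t-u}\langle\psi_u,R_{t,u}\rangle)_t,\qquad R_{t,u}=\sum_{s\in\mathcal N_t,\ f\le u-s<2f}X_s\psi_{s-(t-u)}.$$
For $1\le t-u\le p$, the martingale sum $R_{t,u}$ is $\mathcal F_{u-f}$-measurable and of order $\sqrt f$. Hence $\zeta_u$ is of order $\sqrt{pf}$. Conditioning $\psi_u$ on $\mathcal F_{u-\min(d,f)}$ and using (F1),
$$E\|E(\zeta_u\mid\mathcal F_{u-d})\|\lesssim\sqrt{pf}\,\min(d,f)^{-a}.$$
If $f\ge L$, Lemma 4 applies with $A=p$. If $f<L$, note that $\zeta_u$ and $\zeta_{u-d}$ have disjoint supports for $d\ge p$. By (F3),
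$$E\Big\|\sum_u\zeta_u\Big\|^2\lesssim npf\sum_{d=1}^p\min(d,f)^{-a}\lesssim np^2f^{1-a}\lesssim p^2L^2.\qquad∎$$

**Lemma 8.** *Fix $R\ge1$, and let $h^*$ be the number of the form $2^ip$ in $(n/(2R),n/R]$. There is an absolute constant $C$ such that, for $x>0$,*
$$\limsup_nP(|Q_{h^*}|>xn\tau)\le\frac{C}{x\sqrt R}.$$

*Proof.* Let $h=2^ip$ with $2p\le h<h^*$. Then
$$Q_{2h}-Q_h=\sum_b\langle S_{I_b},S_{J_b}\rangle,$$
where $J_b=I_{b-2}$ for odd $b$ and $J_b=I_{b-3}\cup I_{b-2}$ for even $b$. Blocks with non-positive index are empty.

For $t\in I_b$, replace $Y_t$ in $S_{I_b}$ by $Y_t1(\|V_{I_b\cap[1,t-1]}\|\le2n\tau)$. Denote the resulting sums by $\tilde S_b$ and $\tilde V_b$. On the event $\|V\|\le2n\tau$ nothing changes, for any $h$, and this event has probability tending to one by Lemma 6.

The modified variables are still martingale differences. We have $0\preceq\tilde V_b\preceq V_{I_b}$ and $\|\tilde V_b\|\le2n\tau+\max_t\|Y_t\|^2$, so $\tilde V_b$ is of order $\min(ph,n\tau)$. A gap of at least $h/2$ separates it from $J_b$. By orthogonality and (F1),
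$$E\Big(\sum_b\langle\tilde S_b,S_{J_b}\rangle\Big)^2=\sum_bE\langle\tilde V_b,S_{J_b}\otimes S_{J_b}\rangle\le4nh\tau^2+\mathcal R_h,$$
where $\mathcal R_h\lesssim np\,h^{-a}\min(ph,n\tau)$. For $h\le L$ this is $\lesssim p^2L^2$, and for $h>L$ it is $\lesssim n\tau\,pL$. In both cases $\mathcal R_h\lesssim\eta(n\tau)^2$.

The square roots of these bounds sum, over the $O(\log n)$ values of $h$, to at most $C\sqrt{nh^*}\,\tau+o(n\tau)$. Lemma 7 and Markov's inequality complete the proof. ∎

**Proof of Theorem 1.** Fix $R$, and let $S_b,V_b$ be the sums over the blocks of length $h^*$. There are at most $2R+1$ blocks, and
$$Q-Q_{h^*}=q(S_1,S_2,\dots),\qquad q(x_1,x_2,\dots)=\sum_{b'\le b-2}\langle x_b,x_{b'}\rangle.$$
Let $\Gamma_b\sim N(0,EV_b)$ be independent of each other and of the data. Following Lindeberg's method, we replace $S_b$ by $\Gamma_b$, starting from the last block.

At step $b$ the quadratic form equals $\langle x,S_b\rangle+y$, where
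$$x=\sum_{b'\le b-2}S_{b'}+\sum_{b'\ge b+2}\Gamma_{b'}.$$
Both $x$ and $y$ are measurable with respect to $\mathcal G=\mathcal F_{(b-1)h^*}\vee\sigma(\Gamma_{b'}:b'>b)$. The vector $x$ is of order $\sqrt{np}$, and $E(x\otimes x)\preceq EV$.

Let $\Delta=V_b-EV_b$ and $|\Delta|=(\Delta^2)^{1/2}$. A gap of at least $h^*/2$ separates $\Delta$ from the data in $x$, and adjoining the independent $\Gamma_{b'}$ does not change the mixing coefficient. For $\epsilon>0$, (F1) gives
$$E\big\langle x\otimes x,\ |\Delta|\,1(\|\Delta\|\le\epsilon n\tau)\big\rangle\le\epsilon(n\tau)^2+o\{(n\tau)^2\},$$
because the covariance term is $\lesssim np\cdot n\tau\cdot n^{-a}\lesssim\eta(n\tau)^2$. Since $|\langle x,\Delta x\rangle|\le\langle x,|\Delta|x\rangle$, Lemma 6 now shows that $\langle x,\Delta x\rangle=o_P\{(n\tau)^2\}$.

The martingale differences $D_t=\langle x,Y_t\rangle/(n\tau)$, $t\in I_b$, therefore satisfy
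$$\sum_tD_t^2-v\overset{P}{\to}0,\qquad v=\langle x,(EV_b)x\rangle/(n\tau)^2.$$
Here $v$ is $\mathcal G$-measurable and $Ev\le1$. Moreover, $E\max_tD_t^2\lesssim p/n$, so it tends to zero.

By McLeish (1974), a martingale array with $E\max_tD_t^2\to0$, whose sum of squares converges in probability to a constant, is asymptotically centred normal with that variance. Apply this conditionally on $\mathcal G$, along subsequences and on the events where $v$ is bounded by a constant. For every real $\theta$ we obtain
$$E\big(e^{\mathrm i\theta\sum_tD_t}\mid\mathcal G\big)-e^{-\theta^2v/2}\overset{P}{\to}0.$$
The second term is the conditional characteristic function of $\langle x,\Gamma_b\rangle/(n\tau)$. Each replacement thus changes the characteristic function of $q/(n\tau)$ by $o(1)$.

Let $\Gamma=\sum_b\Gamma_b\sim N(0,EV)$. The centred variable $\|\Gamma\|^2-\operatorname{tr}EV-2q(\Gamma_1,\Gamma_2,\dots)$ has variance at most $18(n\tau)^2/R$. Also, by (2) and Lemmas 5(b) and 6,
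$$nM_n=\operatorname{tr}EV+2Q+o_P(n\tau).$$
Use Lemma 8, and let first $n\to\infty$ and then $R\to\infty$. It follows that the characteristic functions of
$$\frac{M_n-\sum_i\nu_i}{\tau}\qquad\text{and}\qquad\frac{\sum_i\nu_i(N_i^2-1)}{\tau}\tag{5}$$
differ by $o(1)$.

We have $\sum_i\nu_i^2/\tau^2\to1$. Every subsequence has a further one along which $\nu_i/\tau\to\rho_i$ for all $i$. Along it, the second variable in (5) converges in law to
$$\sum_i\rho_i(N_i^2-1)+\Big\{2\Big(1-\sum_i\rho_i^2\Big)\Big\}^{1/2}N_0,$$
which has a continuous distribution. Pólya's theorem gives the first assertion.

Given the data, $M_n^*$ has the law of $\sum_i\hat\nu_iN_i^2$, where the $\hat\nu_i$ are the ordered eigenvalues of $\hat V/n$. By the Hoffman–Wielandt inequality and Lemmas 5(b) and 6,
$$E^*\Big\{\sum_i(\hat\nu_i-\nu_i)N_i^2\Big\}^2\le\frac{2\|\hat V-EV\|^2+(\operatorname{tr}\hat V-\operatorname{tr}EV)^2}{n^2}=o_P(\tau^2).$$
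The same subsequence argument gives the second assertion. Finally, the p-value equals $1-F_n(M_n)+o_P(1)$, and $F_n$ is continuous. ∎

We now assume only Assumption 3, $p\to\infty$ and $p/n\to0$. For a scalar sequence $\xi$, let $M[\xi]$ and $M^*[\xi]$ be the statistics (2) with $\xi_u$ in place of $\psi_u$. Define $Z_t,Y_t,\hat Y_t$ accordingly, and put
$$c[\xi]=\frac1n\sum_jw_j\sum_{t>j}X_t^2\xi_{t-j}^2.$$

**Lemma 9.** *Let $X_t$ be martingale differences for a filtration $\mathcal F_t$, with $|X_t|\le v$. Let $\xi_t$ be adapted, with $|\xi_t|\le1$ and $E(\xi_t\mid\mathcal F_{t-r})=0$. For $p\le n/2$,*
$$E|M[\xi]-c[\xi]|\le C_rv^2\sqrt p,\qquad\sum_{s,t}E\langle Z_s,Z_t\rangle^2\le C_rn^2p,$$
$$E|M^*[\xi]-c[\xi]|\le\frac{C_rv^2p}{\sqrt n}+\frac1n\Big(2\sum_{s,t}EX_s^2X_t^2\langle Z_s,Z_t\rangle^2\Big)^{1/2}.$$

*Proof.* The sum of the $\xi_u$ splits into $r$ martingales. Hence the $L^4$ norms of $\bar X_j/v$ and $\bar\xi_j$ are at most $C_rn^{-1/2}$. It follows that $E\|\hat S-S\|^2$ and $E\sum_t\|\hat Y_t-Y_t\|^2$ are at most $C_rv^2p$. Replacing $\hat Y_t$ by $Y_t$ therefore changes either statistic by at most $C_rv^2p/\sqrt n$ in $L^1$.

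After this replacement, the bootstrap statistic has conditional mean $c[\xi]$ and conditional variance $2n^{-2}\sum_{s,t}\langle Y_s,Y_t\rangle^2$. This gives the last inequality.

For $h\ge r$, the products $\xi_u\xi_{u-h}$ are orthogonal at distances $r$ or more. A sum of $p$ consecutive products with bounded coefficients thus has second moment at most $C_rp$. For $h<r$ the bound is $Cp^2$. This gives the second inequality.

For the first, write $Q=\sum_tX_tT_t$ with $T_t=\sum_{s<t}\sum_uw_{t-u}X_s\xi_u\xi_{u-t+s}$. We split $T_t$ into three parts.

- The terms with $s>u$ form a martingale in $s$ with at most $p$ steps. By the preceding bounds its second moment is at most $C_rv^2p^2$.
- The terms with $u-r<s\le u$ are bounded in total by $2rvp$.
- The rest is $\sum_uw_{t-u}\xi_uR_u$, where $R_u=\sum_{s\le u-r}X_s\xi_{s-(t-u)}$ is $\mathcal F_{u-r}$-measurable and $ER_u^2\le v^2n$. These summands are orthogonal at distances $r$ or more.

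Hence $ET_t^2\le C_rv^2np$ and $EQ^2\le C_rv^4n^2p$. ∎

**Proof of Theorem 2.** We use the staged construction of Section 4. Let $\mathcal F_t$ be generated by the signs and coins up to time $t$. Put $H_i=D_i\ell_i$ and $r_i=1+H_1+\dots+H_i$. By induction, stages $0,\dots,i$ at time $t$ depend only on the signs and coins in $(t-r_i,t]$.

*Step 1: moments and mixing.* We shall choose the parameters, and sample sizes $n_0=1<n_1<n_2<\cdots$, so that
$$4\pi_ir_i\le2^{-i}\bar\beta(r_i),\qquad\pi_i(H_i+n_{i-1})\le2^{-i}\exp(-v_i^2).\tag{6}$$
Since $P(z_t^{(i)}=1)\le\pi_iH_i$, the second condition makes $X_t$ well defined, with $E\exp(X_t^2)<\infty$. It also shows that $X$ and $X^{(i)}$ agree on $[1,n_i]$ with probability at least $1-2^{-i}$.

Let $r_i\le j<r_{i+1}$, and replace all signs and coins at times $t\le0$ by independent copies. The new process is independent of $\mathcal F_0$, and its stages up to $i$ are unchanged at times $t\ge j$.

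Suppose that, for every $l>i$, neither version starts a stage-$l$ spell in $[-H_l,j]$. Any such spell covering a time $t\ge j$ then starts after $j$, and its length depends only on the signs and lower stages after $j$. By induction on $l$, the two versions agree at all times $t\ge j$. Consequently,
$$\beta(j)\le2\sum_{l>i}\pi_l(H_l+j+1)\le4\sum_{l>i}\pi_lr_l\le\bar\beta(j).$$

*Step 2: the order of the choices.* Take $c_1\in(0,1]$ such that $\bar\beta(m_n)\ge c_1m_n/n$ for infinitely many $n$, and consider only these $n$. Suppose the stages before $i$ are fixed. We drop the index $i$ from the new parameters and write $r=r_{i-1}$ and $\bar y=Ey_t>0$.

We first choose $\mu\ge1$, $K$ and $D$, and put $\gamma=c_12^{-i}/(16\mu D)$. We next choose $\delta$. Finally we take $n=n_i$ large, with
$$\ell=\lceil\gamma m_n\rceil,\qquad\pi=\mu/n.$$
For large $n$ we have $r_i\le4D\gamma m_n\le m_n$, and (6) follows. Limits below are taken as $n\to\infty$ with the earlier choices fixed, and the data are $X^{(i)}$. With $\Omega=\sum_jw_j$, Assumption 3 gives $\Omega\ge c_0p$ for some $c_0>0$. Thus
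$$\Omega\ell/n\ge c_0\gamma\sqrt p.\tag{7}$$

Write $z=z^{(i)}$. By (3),
$$M_n=M^-+\delta(M[z]+M[\varepsilon z]),\qquad M^-=M[\varepsilon]+\sum_{1\le l<i}\delta_l(M[z^{(l)}]+M[\varepsilon z^{(l)}]),$$
and the same decomposition holds for $M_n^*$. The features in $M^-$, centred at their expectations, satisfy the hypotheses of Lemma 9. Let $c^-$ be the corresponding combination of the $c[\xi]$. Then
$$E|M^--c^-|+E|M^{*-}-c^-|\le C_iv^2\sqrt p,\tag{8}$$
where $C_i$ depends only on the earlier stages.

*Step 3: part (i).* Take $\mu=K=D=1$. Every spell has length $\ell$, so $\chi$ is independent of the signs and of the earlier stages. We have $X_s^2X_t^2\le v_{i-1}^4+v^4(\chi_s+\chi_t)$ and $E\chi_t\to0$. Lemma 9 therefore gives $E|M^{*-}-c^-|\le C_i'\sqrt p$ for large $n$, with $C_i'$ independent of $\delta$. With probability at least $0.99$,
$$P^*\big(|M^{*-}-c^-|\le400C_i'\sqrt p\big)\ge3/4.$$

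Let $c^0$ be $c^-$ computed with $X^{(i-1)}$ in place of $X^{(i)}$. By finite-range dependence, $c^0-Ec^0=O_P(p/\sqrt n)=o_P(\sqrt p)$. We compare two events.

With probability tending to $1/e$, no spell starts in $[-\ell,n]$. In that case $M_n^*=M^{*-}$ and $c^-=c^0$.

With probability tending to $1-1/e$, a spell starts in $[p,n-\ell]$. Every term of $c^-$ is at least the corresponding term of $c^0$, so we may keep only the feature $\varepsilon$. By (7) and the law of large numbers for $y$, outside an event of vanishing probability,
$$c^--c^0\ge\frac{\delta^2\Omega}{n}\sum_{p<t\le n}z_t\ge\tfrac12c_0\gamma\bar y\,\delta^2\sqrt p.$$
Choose $\delta$ so that this exceeds $1000C_i'\sqrt p$.

Put $x_n=Ec^0+500C_i'\sqrt p$, and recall that $M_n^*\ge M^{*-}$. For large $n$, each of the events
$$P^*(M_n^*\le x_n)\ge3/4,\qquad P^*(M_n^*\le x_n)\le1/4$$
has probability greater than $1/3$. For the final process $X$ at $n=n_i$, both probabilities are at least $1/3-2^{-i}$. The bootstrap distribution function thus cannot approach any deterministic sequence, which proves (i).

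*Step 4: part (ii).* Take $\mu=i$ and $K$ with $\bar y^2K^2\ge40i$. The sequence $\tilde X_t$ consists of stationary ergodic martingale differences with variance at least $\bar yv^2$. Its standardized partial-sum process converges to a Brownian motion $\mathbb B$ (Billingsley, 1968, Theorem 23.1). The probability that a spell does not fail therefore has lower limit at least
$$P\Big(\sup_{1\le x\le D}\mathbb B(x)/\sqrt x>K/\sqrt{\bar y}\Big).$$
By the law of the iterated logarithm, we can choose $D$, independently of $\delta$, so that this exceeds $1-i^{-2}$. Then choose $\delta$ with $c_0\gamma\delta\ge iC_i$.

Let $\mathcal E$ be the event that:

- at least one spell starts in $[1,n]$, and none of these fails;
- their starting times are more than $H$ apart;
- no spell starts in $[-H,0]$ or in $[n-H-p,n]$.

Since $H+p=o(n)$, we have $P(\mathcal E)\ge1-e^{-i}-1/i-o(1)$. Put $\Lambda=\sum_{t=1}^n\chi_t$. Then $\Lambda=O_P(\ell)$, and on $\mathcal E$ we have $\Lambda=\sum_u\Lambda_u\ge\ell$, the sum running over the spells in the sample.

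With $\theta_j=w_j/\Omega$, Jensen's inequality gives
$$M[z]\ge\frac\Omega n\Theta^2,\qquad\Theta=\sum_j\theta_j\sum_{t>j}(X_t-\bar X_j)z_{t-j}.$$
We make three changes to $\Theta$, each of size $o_P(\sqrt\ell)$.

First, we remove $\bar X_j$. This costs at most $\Lambda\sum_j\theta_j|\bar X_j|=O_P(\ell/\sqrt n)$.

Second, we replace $z_u$ by $\bar y\chi_u$. The difference is
$$(\chi_u-\chi_{u-r})(y_u-\bar y)+\chi_{u-r}(y_u-\bar y).$$
The first term is non-zero at most $2r$ times per spell and contributes $O_P(1)$. The second terms are orthogonal at distances $r$ or more. They contribute a martingale in $t$ with variance at most $2rv^2\sum_j\theta_j^2\sum_uE\chi_{u-r}=O(\ell/p)$.

On $\mathcal E$, what remains is
$$\bar y\sum_u\sum_j\theta_j\sum_{t=u+j+1}^{u+\Lambda_u+j}X_t.$$
Third, we shift each inner sum back by $j$. This changes it by two martingale sums of at most $p$ terms, started at the stopping times $u$ and $u+\Lambda_u$. The expected total change is at most $2\mu v\sqrt p$, which is $o(\sqrt\ell)$ because $m_n/p\to\infty$.

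Within a spell $X_t=\tilde X_t$. Hence, on $\mathcal E$ and outside an event of vanishing probability,
$$\Theta\ge\bar yKv\sum_u\sqrt{\Lambda_u}-o_P(\sqrt\ell)\ge\tfrac12\bar yKv\sqrt\Lambda.$$
With $U=\delta v^2\Omega\Lambda/n$, this gives $\delta M[z]\ge10iU$. In contrast, $|X_t-\bar X_j|\le2v$ implies
$$\delta E^*(M^*[z]+M^*[\varepsilon z])\le8U.$$

By (7) and the choice of $\delta$, we have $U\ge iC_iv^2\sqrt p$ on $\mathcal E$. By (8) and Markov's inequality, outside a further event of probability $1/i$,
$$|M^--c^-|+E^*|M^{*-}-c^-|\le U.$$
Then $M_n-c^-\ge9iU$ and $E^*|M_n^*-c^-|\le9U$, so the p-value is at most $1/i$. Taking $n_i$ large, this holds for the final process with probability at least $1-e^{-i}-3/i-2^{-i}$, which tends to one. ∎

**Proof of Corollary 3.** Sufficiency in (a) and (b) is Theorem 1. For necessity, take $\bar\beta(j)=j^{-a}$ and $m_n=\lceil n/\sqrt p\rceil$. Then
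$$n\bar\beta(m_n)/m_n\asymp n^{1-(1+a)(1-\lambda/2)},$$
which is bounded away from zero when $a\le\lambda/(2-\lambda)$. Also, $m_n/p\to\infty$ when $\lambda<2/3$. Theorem 2 gives both converses. For $\lambda\ge2/3$ and $a<(1-\lambda)/\lambda$, use $m_n=\lceil p\log n\rceil$ instead.

For (c), take $m_n=\lceil\max(n/\sqrt p,\sqrt{np})\rceil$ and $\bar\beta(j)=\sup\{m_n/n:m_n\ge j\}$. This sequence decreases to zero and satisfies $\bar\beta(m_n)\ge m_n/n$, so Theorem 2(ii) applies. ∎
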